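# Tight bounds for the regret-minimization algorithm for optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the regularizer affects Regret-Min, a greedy method for selecting $k$ points to label from a pool in $\mathbb R^d$. Chen and Biros proved similar guarantees for the entropy and $\ell_{1/2}$ regularizers, with and without a ridge term. We show that the two have different sample complexities, and that the ridge term reverses their order. Without it, the worst-case efficiency of the entropy rule is asymptotically $(1-\sqrt{d\log d/k})_+^2$ for A-, E- and V-design. A single pool attains the regret bound at all learning rates simultaneously. We also determine, up to constants, the sample complexity of a family of regularizers interpolating between the two. With a ridge term, the entropy rule has a guarantee independent of $d$, whereas the $\ell_{1/2}$ rule needs $d^{1/2-o(1)}$ samples even at bounded effective dimension.

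## 1. Introduction

When labels are expensive, one must often decide which points to label before seeing any response. Optimal experimental design bases this decision on the covariance of the chosen points.

**Definition 1.1** (Design problem). Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and fix a budget $k$ and a ridge parameter $\lambda\ge0$. The task is to choose a multiset $S$ of $k$ rows minimizing $f(X_S^\top X_S+\lambda I)$. If $f^*$ is the minimum, the *efficiency* of $S$ is $f^*/f(X_S^\top X_S+\lambda I)$. It is zero when the matrix is singular.

**Assumption 1.** The criterion $f$ is positive, convex and nonincreasing on positive definite matrices, and $f(t\Sigma)\le t^{-1}f(\Sigma)$ for $0<t<1$.

Examples are the A-criterion $\operatorname{Tr}(\Sigma^{-1})/d$, the E-criterion $\|\Sigma^{-1}\|$ and the V-criterion $\langle\Sigma^{-1},X^\top X\rangle/n$.

Regret-Min, due to Allen-Zhu, Li, Singh and Wang [1], solves a convex relaxation and rounds it greedily using Follow-the-Regularized-Leader (FTRL). With the $\ell_{1/2}$ regularizer it reaches efficiency $1-\epsilon$ with $O(d/\epsilon^2)$ samples. Chen and Biros [5] introduced an entropy version needing $O(d\log d/\epsilon^2)$ samples, and extended both bounds to $\lambda>0$. They point out that the algorithm chooses its own loss matrices, so comparisons of adversarial regret need not carry over to sample selection. In their experiments the two regularizers reach almost the same objective once the learning rate is tuned.

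This leads to our question. *Can a fixed pool make the algorithm act as its own adversary, whatever learning rate it uses?*

The $\ell_{1/2}$ rule descends from the barrier method of Batson, Spielman and Srivastava [3]. De Carli Silva, Harvey and Sato [8] compared that method with matrix multiplicative weights. Allen-Zhu, Liao and Orecchia [2] placed both within FTRL and explained the logarithm in the upper bounds by a trade-off between diameter and width. These analyses do not show that a greedy run needs the logarithm.

Nikolov, Singh and Tantipongpipat [13] showed that rounding the E-design relaxation requires $\Omega(d/\epsilon^2)$ samples, while $O(d/\epsilon)$ suffice for A-design. Lau, Wang and Zhou [10] obtained E-efficiency $(1-\sqrt{(d-1)/k})^2$ using interlacing polynomials. Bounds in terms of an effective dimension are known for determinantal sampling [9], for rounding after projection [4], and for modified barrier methods [6, 7]. We know of no earlier lower bound that distinguishes regularizers within Regret-Min.

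### 1.1. Our contributions

- **Exact worst case of the entropy rule (Theorem 2.2, Corollary 2.3).** Its regret bound is asymptotically attained on one pool for every learning rate. Its sample complexity is about $4d\log d/\epsilon^2$, and with $d\log d$ samples its efficiency can tend to zero.
- **General regularizers (Theorem 2.5).** An explicit ratio $\Gamma$ determines the sample complexity $\Theta(\Gamma d/\epsilon^2)$. The logarithm persists even if the trace-exponential potential is minimized exactly at every step.
- **Reversal under ridge regularization (Theorems 3.1 and 3.2).** At effective dimension $d_\lambda$, the unmodified entropy rule needs $\widetilde O((d_\lambda+1)/\epsilon^2)$ samples, with no dependence on $d$. For the $\ell_{1/2}$ rule, the optimal exponent of $d$ is $1/2$.

### 1.2. Notation

We write $\langle A,B\rangle=\operatorname{Tr}(AB)$ for symmetric matrices, $|v|$ for the Euclidean norm, $e_j$ for coordinate vectors, and $z_+=\max(z,0)$. Scalar functions act on symmetric matrices through their eigenvalues. The notation $\widetilde O$ hides logarithms of its argument.

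### 1.3. Organization of the paper

Section 2 defines the algorithms and treats $\lambda=0$. Section 3 treats the ridge problem. Supporting lemmas are in Appendix A, and the theorems are proved in Appendices B and C.

## 2. Optimal experimental design via regret minimization

### 2.1. Relaxed problem and sample selection

Let $\pi$ minimize $f(\sum_i\pi_ix_ix_i^\top+\lambda I)$ over $\pi\ge0$ with $\sum_i\pi_i=k$. Denote the optimal matrix by $\Sigma_\diamond$ and its value by $f^\diamond\le f^*$. Set
$$v_i=\Sigma_\diamond^{-1/2}x_i,\qquad C=\sum_i\pi_iv_iv_i^\top=I-\lambda\Sigma_\diamond^{-1},\qquad d_\lambda=\operatorname{Tr}C,\qquad D=\frac{I-C}{k}.$$
We call $\{v_i\}$ the whitened pool. After $t$ selections the state is $M_t=\sum_{s\le t}v_{i_s}v_{i_s}^\top+tD$. By Assumption 1, the efficiency is at least $\min\{1,\lambda_{\min}(M_k)\}$.

**Definition 2.1** (Selection rules [5, Definitions 3.6 and 4.3]). Fix a learning rate $\alpha>0$. Step $t+1$ selects a vector of largest *score* $s(v)$. Up to a positive factor independent of $v$, the scores are
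$$s(v)=\bigl(1-e^{-\alpha|v|^2}\bigr)\frac{v^\top Wv}{|v|^2},\qquad W=e^{-\alpha(M_t+D)}\qquad\text{(entropy)},\tag{2.1}$$
$$s(v)=\frac{v^\top Y^{-2}v}{1+v^\top Y^{-1}v},\qquad Y=M_t+\nu_tI+D\qquad(\ell_{1/2}).\tag{2.2}$$
Here $\nu_t$ is determined by $M_t+\nu_tI\succ0$ and $\operatorname{Tr}(M_t+\nu_tI)^{-2}=\alpha^2$.

Write $\operatorname{eff}(\alpha)$ for the efficiency of the output. All our results allow arbitrary tie-breaking. The hard instances also apply to selection without replacement, after repeating every point $k$ times.

### 2.2. Worst-case performance of the entropy rule

For the rest of this section, $\lambda=0$. The analysis in [5] gives, for every pool,
$$\operatorname{eff}(\alpha)\ge\tau(\alpha):=\Bigl(\frac{k}{k+\alpha d}-\frac{\log d}{\alpha}\Bigr)_+.\tag{2.3}$$
Our first result shows that this entire curve is attained.

**Theorem 2.2.** *Let $d\to\infty$ with $d\log d/k\to\rho\in(0,\infty)$. For each of the A-, E- and V-criteria, there is a sequence of pools on which the entropy rule satisfies*
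$$\sup_{\alpha>0}\,|\operatorname{eff}(\alpha)-\tau(\alpha)|\longrightarrow0.$$

**Corollary 2.3.** *In the same limit, for each of these criteria,*
$$\inf_{\text{pools}}\ \sup_{\alpha>0}\ \operatorname{eff}(\alpha)\longrightarrow(1-\sqrt\rho)_+^2.$$

*Proof.* Put $\beta=\alpha d/k$. The supremum over $\beta>0$ of $\bigl(1/(1+\beta)-\rho/\beta\bigr)_+$ is $(1-\sqrt\rho)_+^2$. Apply (2.3) and Theorem 2.2. ∎

**Remark 2.4.** For fixed $\epsilon$, the budget needed to guarantee a $(1+\epsilon)$-approximation is therefore
$$(1+o(1))\,\frac{d\log d}{\bigl(1-(1+\epsilon)^{-1/2}\bigr)^2}.$$
The denominator is asymptotic to $\epsilon^2/4$ as $\epsilon\to0$. Since $\alpha$ is chosen after the pool, this covers the grid search used in [5]. On the same pools the tuned $\ell_{1/2}$ rule has efficiency $1-o(1)$, because $k/d\to\infty$.

### 2.3. General regularizers

The score (2.1) is a Golden–Thompson estimate of the decrease of $\operatorname{Tr}e^{-\alpha M}$. To separate the effect of this estimate from that of the regularizer, we now use the exact decrease, for a general regularizer $\operatorname{Tr}\psi(A)$.

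**Assumption 2.** The function $\psi\in C[0,1]\cap C^2(0,1]$ has $\psi(0)=0$. The function $\kappa(a)=a\psi''(a)$ is positive and nonincreasing, and $\sqrt a\,\kappa(a)$ is nondecreasing.

Let $\phi:[-\psi'(1),\infty)\to(0,1]$ be the inverse of $-\psi'$. On the same interval let $\Psi(y)=\max_{0\le a\le1}\{-ay-\psi(a)\}$, so that $\Psi'=-\phi$. The FTRL action is $A=\phi(Y)$, where $Y=\alpha M_t+\nu I$ and $\nu$ makes $\operatorname{Tr}A=1$. The *exact rule* uses the score
$$s(v)=\operatorname{Tr}\Psi(Y)-\operatorname{Tr}\Psi(Y+\alpha vv^\top).$$
For $\psi(a)=-2\sqrt a$ this is the $\ell_{1/2}$ rule. For $\psi(a)=a\log a-a$ it minimizes $\operatorname{Tr}e^{-\alpha(M_t+vv^\top)}$. Define
$$\Gamma=\frac{\psi'(1)-\psi'(1/d)}{\kappa(1/d)}.$$

**Theorem 2.5.** *There are absolute constants $c,C_0,d_0>0$ such that the exact rule satisfies the following under Assumptions 1 and 2.*

*(a) For every pool, $\sup_\alpha\operatorname{eff}(\alpha)\ge(1-\sqrt{8\Gamma d/k})_+^2$.*

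*(b) For odd $d\ge d_0$ and $k\ge C_0d$, there is an E-design pool with*
$$\sup_\alpha\operatorname{eff}(\alpha)\le1-c\min\{1,\sqrt{\Gamma d/k}\}.$$

Thus the sample complexity for E-design is $\Theta(\Gamma d/\epsilon^2)$ for small $\epsilon$. Entropy has $\Gamma=\log d$. The $\ell_{1-1/r}$ regularizers of [2], with $r\ge2$, have $\Gamma=r(1-d^{-1/r})=\Theta(\min\{r,\log d\})$.

## 3. Regularized optimal experimental design

Chen and Biros run their ridge algorithm with $k<d$, a range that their guarantee [5, Theorem 4.6] does not cover. The two rules behave very differently there.

**Theorem 3.1.** *Let $\lambda\ge0$ and $L=\log(k+d_\lambda+1)$. For every pool and every $\alpha>0$, the entropy rule satisfies*
$$\lambda_{\min}(M_k)\ge\frac{k}{k+\alpha d_\lambda}-\frac{\alpha}{8k}-\frac L\alpha.$$
*In particular, $\alpha=\sqrt{kL/(d_\lambda+1)}$ gives efficiency at least $1-2\sqrt{(d_\lambda+1)L/k}$ for every criterion satisfying Assumption 1.*

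**Theorem 3.2.** *The $\ell_{1/2}$ rule has the following properties.*

*(a) For every pool and every $\lambda\ge0$, a suitable $\alpha$ gives*
$$\lambda_{\min}(M_k)\ge1-\sqrt{8\sqrt d\,(\sqrt{d_\lambda}+2)/k}.$$

*(b) For every $\gamma>0$ there are $J,k_0,c>0$ with the following property. Whenever $k\ge k_0$ and $d\ge k^{2+\gamma}$, there is a V-design instance with $\lambda=1$, $d_\lambda=J$ and $\sup_\alpha\operatorname{eff}(\alpha)\le1-c$.*

**Remark 3.3.** On the instances in (b), the entropy rule has efficiency $1-O(\sqrt{\log k/k})$. The difference comes from the trace normalization in FTRL. For entropy it rescales all scores equally. For $\ell_{1/2}$ it changes their order, so coordinates already covered by the ridge term still influence the selection.

## 4. Conclusions

Choosing its own loss matrices does not protect Regret-Min from its regret bound. The entropy regularizer costs a logarithmic factor in ordinary design, and the $\ell_{1/2}$ regularizer can cost a polynomial factor in ridge design.

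These are worst-case statements about pools containing vectors of very different lengths, so they are compatible with the experiments in [5]. Our lower bounds assume an exactly solved relaxation and a learning rate that stays constant during a run. We leave time-varying rates and the D- and G-criteria open.

## Appendix A. Supporting lemmas

We repeatedly use the averaging inequality $\max_i a_i/b_i\ge\sum_i\pi_ia_i/\sum_i\pi_ib_i$, valid for $b_i>0$.

**Lemma A.1** (Entropy step, following [5]). *Let $W=e^{-\alpha Z}$ with $Z$ symmetric, and define $s$ by (2.1). Then $\operatorname{Tr}e^{-\alpha(Z+vv^\top)}\le\operatorname{Tr}W-s(v)$. If $\sum_i\pi_i=k$ and $\sum_i\pi_iv_iv_i^\top=C$, then*
$$\max_i s(v_i)\ge\frac{\alpha\langle W,C\rangle}{k+\alpha\operatorname{Tr}C}.$$

*Proof.* Golden–Thompson bounds the new trace by $\langle W,e^{-\alpha vv^\top}\rangle=\operatorname{Tr}W-s(v)$. Since $1-e^{-z}\ge z/(1+z)$, we have $s(v)\ge\alpha v^\top Wv/(1+\alpha|v|^2)$. Now average. ∎

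The next lemma lets us build instances directly in whitened coordinates.

**Lemma A.2** (Realization). *Let $C=I$, or let $C$ be diagonal with $0\preceq C\prec I$. Suppose a finite list $\mathcal V$ of nonzero vectors has weights $\pi\ge0$ of total $k$ with $\sum\pi_vvv^\top=C$. Suppose a diagonal $H\succ0$ satisfies $\langle H,C\rangle=k$ and $v^\top Hv\le1$ on $\mathcal V$.*

*(a) If $C=I$, then $\mathcal V$ is the whitened pool of an A-design instance, and of an E-design instance with $\Sigma_\diamond=I$.*

*(b) Suppose $\sum_{\mathcal V}vv^\top$ is diagonal and each coordinate axis contains a vector of $\mathcal V$. Then there is a V-design instance on which both rules of Definition 2.1 run exactly as on $\mathcal V$. It has $\lambda=0$ if $C=I$, and $\lambda=1$ otherwise.*

*In the A- and V-instances, $f/f^\diamond=\langle H,M_k^{-1}\rangle/\operatorname{Tr}H$.*

*Proof.* For any weights $\pi'$ of total $k$, the matrix $M=I-C+\sum\pi'_vvv^\top$ satisfies $\langle H,M\rangle\le\operatorname{Tr}H$. Hence $M=I$ uniquely maximizes $\lambda_{\min}(M)$. It also uniquely minimizes $\langle H,M^{-1}\rangle$, since $M^{-1}\succeq2I-M$ with equality only at $I$. This proves (a), using the pool $\mathcal V$ for E and $H^{-1/2}\mathcal V$ for A.

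For (b), the diagonal matrix $TH-\sum vv^\top$ is positive definite for large $T$. Write it as a sum of outer products of axis vectors, each shorter than a vector of $\mathcal V$ on the same axis, and append them to the list. They satisfy $v^\top Hv\le1$. They are never selected, because scores increase strictly with length.

Take the pool $x=G^{1/2}v$, where $G=I$ if $C=I$ and $G=(I-C)^{-1}$ otherwise. The design matrix is $G^{1/2}MG^{1/2}$, so the V-criterion is proportional to $\langle H,M^{-1}\rangle$ and $\Sigma_\diamond=G$. ∎

All our pools are unions of mutually orthogonal blocks, so $M_t$ is block diagonal. Two of the constructions use the following block.

For $\delta>0$ and $0<\eta\le1$, let $\mathcal T(\delta,\eta)\subset\mathbb R^2$ consist of the *axis vectors* $\sqrt{8\delta}\,e_1,\sqrt{8\delta}\,e_2$ and the *oblique vectors* $\sqrt\delta\,(\sqrt{5+\eta},\pm\sqrt{3+\eta})$. Give weight $1/(2\delta(5+\eta))$ to each oblique vector, and half that weight to the second axis vector. The weighted outer products sum to $I$. The matrix
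$$H_{\mathcal T}=\frac1{8\delta}\operatorname{diag}\Bigl(\frac{5-\eta}{5+\eta},\,1\Bigr),\qquad\operatorname{Tr}H_{\mathcal T}=\frac1{4\delta(1+\eta/5)},\tag{A.1}$$
has trace equal to the total weight. Moreover, $v^\top H_{\mathcal T}v\le1-\eta/3$ for the first axis vector, and $v^\top H_{\mathcal T}v=1$ for the other three.

**Lemma A.3** (Trap). *Let $\Psi'=-\phi$, with $\phi$ positive and strictly decreasing. Select repeatedly from $\mathcal T(\delta,\eta)$ by maximizing $\operatorname{Tr}\Psi(Y)-\operatorname{Tr}\Psi(Y+vv^\top)$. Here $Y$ is the sum of the earlier outer products plus a multiple of $I$, which may vary between steps. Suppose that from some step onward, $y=\lambda_{\min}(Y)$ satisfies*
$$\phi(y+7\delta)>(1+2\eta)\,\phi(y+8\delta).\tag{A.2}$$
*Then at most three further oblique vectors are selected.*

*Proof.* Both oblique vectors produce the same diagonal. By strict convexity of $\Psi$, the one producing the smaller absolute off-diagonal entry has the larger score. Hence $Y$ is diagonal whenever the number $N$ of oblique selections is even.

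Also $Y_{11}-Y_{22}\equiv2N\delta\pmod{8\delta}$. If $N\equiv2\pmod4$, the eigenvalue gap $g$ is therefore $4\delta$ or at least $12\delta$. It suffices to show that an axis vector wins in such a state when (A.2) holds.

The axis vector on the lower coordinate scores $\int_y^{y+8\delta}\phi$. An oblique vector $v$ raises the two eigenvalues by $s_1,s_2\ge0$, with $s_1+s_2=(8+2\eta)\delta$. Testing on the lower coordinate gives $s_1\le6\delta$, and testing on $v^\perp$ gives $s_1\le5g/8$.

The score of $v$ is the integral of $\phi$ over $[y,y+s_1]\cup[y+g,y+g+s_2]$. This set misses an open interval of length $\delta$ inside $[y,y+7\delta]$. Since $\phi$ decreases, the score is at most
$$\int_y^{y+8\delta}\phi+(1+2\eta)\delta\,\phi(y+8\delta)-\delta\,\phi(y+7\delta)<\int_y^{y+8\delta}\phi.\qquad∎$$

**Lemma A.4** (General step). *Under Assumption 2, the function $K=\kappa\circ\phi=-\phi/\phi'$ is nondecreasing and $\frac12$-Lipschitz. For $Y\succeq-\psi'(1)I$,*
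$$\frac{v^\top\phi(Y)v}{1+2v^\top K(Y)^{-1}v}\le\operatorname{Tr}\Psi(Y)-\operatorname{Tr}\Psi(Y+vv^\top)\le v^\top\phi(Y)v.$$

*Proof.* Monotonicity of $K$ is immediate. The Lipschitz bound holds because, for $a<a'$,
$$\psi'(a')-\psi'(a)=\int_a^{a'}\kappa(z)\frac{dz}z\ge2\kappa(a)\bigl(1-\sqrt{a/a'}\bigr)\ge2\bigl(\kappa(a)-\kappa(a')\bigr).$$
For $y'=y+\Delta>y$, monotonicity gives $\phi(y')\ge\phi(y)e^{-\Delta/K(y)}$. Using $1-e^{-z}\le z/(1+z/2)$, we obtain
$$\frac{\phi(y)-\phi(y')}{\Delta}\le\frac{\phi(y)}{K(y)+\Delta/2}\le\frac{\phi(y)}{K(y')}.\tag{A.3}$$

Put $Y_z=Y+zvv^\top$, $h(z)=v^\top\phi(Y_z)v$ and $b(z)=v^\top K(Y_z)^{-1}v$. Each of $h,b$ is the derivative of the trace of a concave function of $Y_z$, so both are nonincreasing. The trace difference equals $\int_0^1h$, which gives the upper bound.

In an eigenbasis of $Y_z$, we have $h'(z)=\sum_{i,j}v_i^2v_j^2\,\phi[y_i,y_j]$, where $\phi[\cdot,\cdot]$ is the divided difference. By (A.3), $-h'(z)\le2h(z)b(z)\le2h(z)b(0)$. Hence
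$$\int_0^1h\ge h(0)\int_0^1e^{-2b(0)z}\,dz\ge\frac{h(0)}{1+2b(0)}.\qquad∎$$

## Appendix B. Proofs of Section 2

### B.1. Proof of Theorem 2.2

*Proof sketch.* The pool has two blocks. The *main block* carries almost all of the relaxed design, and its important coordinate is neglected for about $k\log d/\alpha$ selections. The *clock block* needs almost no samples, but its best score decays by only a factor of about $e^{-1/d}$ per selection. It therefore absorbs a fraction $\alpha d/(k+\alpha d)$ of the budget. Hadamard rows are also played against axis vectors in Mussmann's lower bound for myopic Bayesian design [12].

*Full proof.* Lemma A.1 gives $\operatorname{Tr}e^{-\alpha M_k}\le d\,e^{-\alpha k/(k+\alpha d)}$, which is (2.3). We prove the reverse inequality. All error terms below are uniform in $\alpha$.

**Step 1: the pool.** Set
$$L=\log d,\quad\eta=1/L,\quad\delta=L^{-5},\quad m=\lfloor d/L\rfloor,\quad p=2m+1,\quad q=d-p.$$
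Let $R\ge d$ be sufficiently large in terms of $d$ and $k$, and put $k'=k-q/R^2$. Let $\mathcal H_r$ be a list of fewer than $2r$ vectors $h\in\{\pm1\}^r$ over which $hh^\top$ averages to $I$. One obtains it from $r$ columns of a Sylvester–Hadamard matrix.

The main block has coordinates $0,\dots,2m$ and contains:

- *flat* vectors $h/\sqrt{k'}$, for $h\in\mathcal H_p$;
- the vector $\sqrt{\eta/k'}\,e_0$;
- *bulk* vectors $\sqrt{(1+\eta)m/k'}\,e_j$, for $1\le j\le m$;
- *spare* vectors $Re_j$, for $m<j\le2m$.

The clock block has its own coordinates $1,\dots,q$. With $\zeta_j=(j+1)/(q+1)$, it contains:

- *flat* vectors $Rh/\sqrt q$, for $h\in\mathcal H_q$;
- the vector $2Re_q$;
- *short* vectors $\sqrt\delta\,e_j$, for $j<q$;
- *long* vectors $u_j^\pm=\frac R2\bigl(\sqrt{\zeta_j}\,e_j\pm\sqrt{1-\zeta_j}\,e_q\bigr)$, for $j<q$.

Spread weight $k'$ uniformly over the main flat vectors and weight $q/R^2$ over the clock flat vectors. This gives $C=I$. On the two blocks, take
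$$H=\operatorname{diag}\Bigl(k'-\frac{2m}{R^2},\frac1{R^2},\dots,\frac1{R^2}\Bigr)\ \oplus\ \frac1{R^2}\operatorname{diag}\Bigl(\frac{q-1/4}{q-1},\dots,\frac{q-1/4}{q-1},\frac14\Bigr).$$
Then $\operatorname{Tr}H=k$ and $v^\top Hv\le1$ throughout, so both parts of Lemma A.2 apply.

Since $k/d\to\infty$, Theorem 3.2(a), proved independently below, gives $f^*=(1+o(1))f^\diamond$. Also $H_{00}=(1-o(1))k$ and $(M^{-1})_{00}\ge1/M_{00}$. For all three criteria, therefore,
$$\operatorname{eff}(\alpha)\le(1+o(1))(M_k)_{00}.$$
If no main flat vector is selected, then $(M_k)_{00}\le\eta k/k'=o(1)$ and we are done. Assume one is selected.

**Step 2: the delay in the main block.** Consider the first such selection. Let $G$ be its score and $N_b$ the number of earlier bulk selections. The main block of $W$ is diagonal at this time. Let $w$ and $w'$ be its largest bulk and spare entries, and put $g=(1-e^{-\alpha p/k'})/p$. Using Jensen's inequality for the left side,
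$$gm\,e^{-\alpha(1+\eta)N_b/k'}\le G\le g(W_{00}+mw+mw').\tag{B.1}$$
The function $(1-e^{-z})/z$ decreases, and no bulk score exceeds $G$. Hence
$$gmw\le\frac{1-e^{-\alpha(1+\eta)m/k'}}{1+\eta}\,w\le\frac G{1+\eta}.$$

We claim that $gmw'\le\eta G/4$.

- If $\alpha\le1$, comparison with the spare scores gives $w'\le G/(1-e^{-\alpha R^2})\le2G/\alpha$. Since $g\le\alpha/k'$, we get $gmw'\le2mG/k'=O(\eta^2)G$.
- If $\alpha\ge1$, note that an unused spare vector would score $1-e^{-\alpha R^2}>gp\ge G$. So all have been used, and $w'\le e^{-\alpha R^2}$. By (B.1), $G\ge gm\,e^{-2\alpha}$, which proves the claim.

Thus (B.1) gives $gW_{00}\ge\eta G/4$. Combining this with $W_{00}\le1$ and the left side of (B.1) yields
$$N_b\ge\frac{k'\log(\eta m/4)}{(1+\eta)\alpha}=(1-o(1))\frac{kL}\alpha.\tag{B.2}$$
Comparison with the vector on $e_0$ gives $G\ge(1-e^{-\alpha\eta/k'})W_{00}$. Hence $1-e^{-\alpha\eta/k'}\le4g/\eta\le2/(\eta m)$. Together with $N_b\le k$, these inequalities show that
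$$(1-o(1))L\le\alpha\le\alpha_1:=\frac{4k}{\eta^2m}=O(L^4).\tag{B.3}$$

**Step 3: the clock block.** For $1\le\alpha\le\alpha_1$, put $\sigma=1-e^{-\alpha\delta}$ and $J=\lfloor(q+1)\sigma-3/2\rfloor$. Then
$$\sigma=o(1),\qquad\log(1/\sigma)=O(\log L),\qquad d':=\frac J{\alpha\delta}=(1+o(1))d.$$
We claim that no clock flat vector, and no $u_j^\pm$ with $j\le J$, is ever selected.

The first clock selection is the longest vector, $2Re_q$. Suppose no clock flat vector has yet been selected, and let $U$ be the set of $j<q$ for which neither $u_j^\pm$ has been selected. The clock block of $M_t$ then splits into two parts. On $U$ it is diagonal, with entries at most $\delta k$. On the remaining coordinates it is at least $c_qR^2I$, where $c_q>0$ depends only on $q$.

As $R\to\infty$, the scores therefore converge to
$$\sigma W_{jj}\ \ (\text{short},\ j\in U),\qquad\zeta_jW_{jj}\ \ (\text{long},\ j\in U),\qquad\frac1q\sum_{j\in U}W_{jj}\ \ (\text{flat}),$$
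and to zero for all other clock vectors. The convergence is uniform over $\alpha\in[1,\alpha_1]$ and over the finitely many histories. Each comparison below has margin at least $e^{-\alpha_1\delta k}/(2q^2)$, so a single finite $R$ preserves all of them.

First suppose that $U=\{1,\dots,j\}$ with $j\ge J+2$, and no short vector has been selected. Then $W=I$ on $U$. We have $\zeta_j>\zeta_{j-1}$, $\zeta_j>j/q$ and $\zeta_j\ge\sigma+1/(2q+2)$. So the next clock selection is one of $u_j^\pm$. This continues until $U=\{1,\dots,J+1\}$.

Now suppose that $\{1,\dots,J\}\subseteq U\subseteq\{1,\dots,J+1\}$. We have
$$\sigma\ge\zeta_J+\frac1{2q+2},\qquad\sigma\ge\frac{J+1}q+\frac1{4q}.$$
Hence the best short vector beats every flat vector and every $u_j^\pm$ with $j\le J$. The claim follows by induction.

**Step 4: counting.** Let $N$ be the total number of main selections. We may assume $N>d$, since otherwise $(M_k)_{00}=o(1)$. Put $\beta=\alpha/(k'+\alpha p)$.

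By Lemma A.1, each main selection lowers the trace of the main block of $W$ by at least its score. That score is at least $\beta$ times this trace. The last $d$ main scores thus sum to at most $pe^{-\beta(N-d)}$, so one of them is at most $e^{-\beta(N-d)}$.

At that step, one of the first $J$ short vectors has been used at most $(k-N)/J$ times. By Step 3, its score is at least $\sigma e^{-(k-N)/d'}$. It was not preferred, so
$$\beta d'(N-d)\le k-N+d'\log(1/\sigma)=k-N+o(k).$$
Since $p/d\to0$, it follows that
$$\frac Nk\le\frac1{1+\beta d}+o(1)\le\frac k{k+\alpha d}+o(1).$$
Finally, $(M_k)_{00}\le(N-N_b)/k'$. By (B.2) and (B.3), this is at most $\tau(\alpha)+o(1)$. ∎

### B.2. Proof of Theorem 2.5

*Proof sketch.* Part (a) is the FTRL potential argument, with Lemma A.4 as its one-step bound. In part (b), large learning rates fall into the trap of Lemma A.3, and small ones let a single coordinate lag behind the others.

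*Full proof.* Put $\ell=\kappa(1/d)/\alpha$ and $\Lambda=\psi'(1)-\psi'(1/d)$. Assumption 2 gives
$$\frac{\alpha\ell}{\max\{1,\sqrt{ad}\}}\le\kappa(a)\le\alpha\ell\max\{1,(ad)^{-1/2}\}.\tag{B.4}$$
Integrating the left inequality against $da/a$ gives $\Gamma\ge2(1-d^{-1/2})$, which is at least $1$ for $d\ge4$.

**(a)** Since $\operatorname{Tr}A=1$, (B.4) gives $\operatorname{Tr}\kappa(A)^{-1}\le2d/(\alpha\ell)$. By Lemma A.4 and averaging, the selected vector has
$$s(v)\ge\frac{\alpha}{k+4d/\ell}.\tag{B.5}$$
Let $P(M)$ be the minimum of $\alpha\langle A,M\rangle+\operatorname{Tr}\psi(A)$ over $A\succeq0$ with $\operatorname{Tr}A=1$. Fenchel's inequality gives $P(M)\ge-\nu-\operatorname{Tr}\Psi(\alpha M+\nu I)$, with equality at the normalizing $\nu$. Hence each step increases $P$ by at least its score.

We have $P(0)=d\psi(1/d)$ and $P(M_k)\le\alpha\lambda_{\min}(M_k)+\psi(1)$. Moreover,
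$$\psi(1)-d\psi(1/d)=\int_0^1\!\int_{1/d}^1\kappa(za)\,\frac{da}a\,dz\le\Lambda\int_0^1z^{-1/2}dz=2\Lambda.$$
Therefore $\lambda_{\min}(M_k)\ge k/(k+4d/\ell)-2\Gamma\ell$. Optimizing as in Corollary 2.3 proves (a).

**(b)** Write $d=2m+1$ and set
$$\eta=\frac1{56}\min\{1,\sqrt{\Gamma d/k}\},\qquad\delta=\frac m{2k(1+\eta/5)}\in\Bigl[\frac d{5k},\frac d{4k}\Bigr].$$
Take $m$ copies of $\mathcal T(\delta,\eta)$ and one further coordinate carrying the vector $\sqrt{2/k}\,e_0$, with weight $k/2$. Lemma A.2(a) applies with (A.1) and $H_{00}=k/2$.

Rounding the weights down gives a design with least eigenvalue at least $1-8d/k$. Let $z=\lambda_{\min}(M_k)$, which we may assume positive. We show that
$$z\le1-\eta/11+d/k.\tag{B.6}$$
This suffices for large $C_0$, because $d/k\le56\eta\sqrt{d/k}$.

*Case 1: $\ell\le\delta/(8\eta)$.* Consider a selection from a two-dimensional block. Let $y$ be the smaller eigenvalue of that block of $Y$, and put $a=\phi(y)$. The score is at most $10\alpha\delta a$, so (B.5) gives $1/(ad)\le3+40\delta/\ell$. By (B.4), $K(y)\le\alpha(2\ell+10\delta)$.

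On $[y,y+8\alpha\delta]$, the Lipschitz bound gives $K\le\alpha(2\ell+14\delta)\le\alpha\delta/(2\eta)$. Thus $\phi(y+7\alpha\delta)\ge e^{2\eta}\phi(y+8\alpha\delta)$. By Lemma A.3, with $\alpha\delta$ in place of $\delta$, each block receives at most three oblique vectors.

A block receiving $N$ selections therefore has trace at most $8\delta(N+1)$, so $N\ge z/(4\delta)-1$. Coordinate $0$ receives at least $zk/2$ selections. Summing gives $k\ge zk(1+\eta/10)-m$, which implies (B.6).

*Case 2: $\ell>\delta/(8\eta)\ge7\delta$.* Consider the last selection on coordinate $0$. Let $a_0=A_{00}$, and let $a$ be the largest eigenvalue of $A$ on the other blocks. The selected score is at most $2\alpha a_0/k\le10\alpha\delta a_0/d$.

In the block containing $a$, some axis vector has $v^\top Av\ge4\delta a$. By Lemma A.4 and (B.4), its score is at least $\alpha\delta a/\max\{1,\sqrt{ad}\}$. Comparing the two scores gives $ad\le100a_0$. As $\operatorname{Tr}A=1$, we obtain $a\le100/d$ and $a_0\ge1/101$.

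At this time every eigenvalue of $M_t$ on the other blocks exceeds $(M_t)_{00}$ by at least
$$\frac1\alpha\int_{100/d}^{1/101}\kappa(u)\frac{du}u\ge\frac1{10\alpha}\int_{1/d}^{1/10100}\kappa(u)\frac{du}u\ge\frac\Lambda{20\alpha}=\frac{\Gamma\ell}{20}\ge3\eta.$$
The first inequality uses $\kappa(100u)\ge\kappa(u)/10$. The second uses monotonicity of $\kappa$ and $d\ge10100^2$.

Since $(M_t)_{00}\ge z-2/k$, we conclude that
$$k\ge\langle H,M_k\rangle\ge\frac k2z+\frac k2\Bigl(z-\frac2k+3\eta\Bigr).$$
This also implies (B.6). ∎

## Appendix C. Proofs of Section 3

### C.1. Proof of Theorem 3.1

We subtract the identity from the exponential, as in intrinsic-dimension matrix concentration [11]. Put
$$Z_t=M_t-\frac tkI=\sum_{s\le t}v_{i_s}v_{i_s}^\top-\frac tkC,\qquad u=\frac\alpha k,\qquad\theta=\frac{\alpha d_\lambda}{k+\alpha d_\lambda}.$$
For $z\ge0$, define
$$W_t(z)=e^{-\alpha Z_t+zC},\qquad Q_t(z)=\operatorname{Tr}(W_t(z)-I)+k+d_\lambda+1.$$
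The exponent is a positive semidefinite matrix minus one of rank at most $k$. Thus $W_t(z)$ has at most $k$ eigenvalues below $1$. Since $0\preceq C\preceq I$,
$$Q_t(z)\ge\operatorname{Tr}(W_t(z)-I)_++d_\lambda+1\ge\max\{\langle W_t(z),C\rangle,\ \|W_t(z)\|\}.\tag{C.1}$$
In particular $Q_t'=\langle W_t,C\rangle\le Q_t$, so $Q_t(u)\le e^uQ_t(0)$.

The matrix used at step $t+1$ is a positive multiple of $W_t(u)$. Lemma A.1 and convexity of $Q_t$ give
$$Q_{t+1}(0)\le Q_t(u)-(1-\theta)u\,Q_t'(u)\le\theta Q_t(u)+(1-\theta)Q_t(0).$$
By Hoeffding's lemma, $1-\theta+\theta e^u\le e^{\theta u+u^2/8}$. Iterating and using (C.1), we find
$$e^{\alpha(1-\lambda_{\min}(M_k))}\le Q_k(0)\le(k+d_\lambda+1)\,e^{\alpha\theta+\alpha^2/(8k)}.$$
Taking logarithms proves the first assertion. Its right side is at least $1-\alpha(d_\lambda+1)/k-L/\alpha$, which gives the second. ∎

### C.2. Proof of Theorem 3.2(a)

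Let $P(M)$ be the minimum of $\langle A,M\rangle-\frac2\alpha\operatorname{Tr}A^{1/2}$ over $A\succeq0$ with $\operatorname{Tr}A=1$. Put $Y_0=M_t+\nu_tI$, so that $Y=Y_0+D$. By Sherman–Morrison, (2.2) equals $\operatorname{Tr}Y^{-1}-\operatorname{Tr}(Y+vv^\top)^{-1}$. Fenchel's inequality, followed by convexity and averaging, gives
$$\alpha^2\bigl(P(M_{t+1})-P(M_t)\bigr)\ge\operatorname{Tr}Y_0^{-1}-\operatorname{Tr}Y^{-1}+s(v)\ge\frac{\langle Y^{-2},I-C\rangle}k+\frac{\langle Y^{-2},C\rangle}{k+\langle Y^{-1},C\rangle}.$$
Since $Y_0\succeq I/\alpha$, we have $Y_0\preceq Y\preceq(1+\alpha/k)Y_0$. Hence $\alpha^2(1+\alpha/k)^{-2}\le\operatorname{Tr}Y^{-2}\le\alpha^2$, and Cauchy–Schwarz gives $\langle Y^{-1},C\rangle\le\alpha\sqrt{d_\lambda}$.

Each step therefore increases $P$ by at least $(1+\alpha/k)^{-2}/(k+\alpha\sqrt{d_\lambda})$. As $P(0)=-2\sqrt d/\alpha$ and $P(M_k)\le\lambda_{\min}(M_k)$,
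$$\lambda_{\min}(M_k)\ge1-\frac{\alpha(\sqrt{d_\lambda}+2)}k-\frac{2\sqrt d}\alpha.$$
Optimize over $\alpha$. ∎

### C.3. Proof of Theorem 3.2(b)

*Proof sketch.* Irrelevant unit vectors occupy the algorithm until the relevant eigenvalues of $Y$ are small. This activates a trap with $\eta$ of order $k^{-1/2}$. The resulting loss makes those eigenvalues smaller still and activates a stronger trap. After $J$ stages the loss is constant.

*Full proof.* **Step 1: the pool.** Choose $J\ge2$ with $2^{1-J}<\gamma$. Implicit constants and $c_1,c_2>0$ below depend only on $J$. We choose a small $\eta_*>0$, then a small $\mu>0$, then a large $k_0$. Put
$$\eta_j=\eta_*k^{-2^{-j}}\ \ (j<J),\qquad\eta_J=\eta_*,\qquad\delta=\frac1{8k}\sum_{j=1}^J\frac1{1+\eta_j/5}=\Theta(1/k).$$
Take the blocks $\mathcal T(\delta,\eta_j)$, $1\le j\le J$, with half their usual weights. Add the unit vector on each of the remaining $d-2J$ *outer* coordinates, with weight zero. Then $C=\frac12I_{2J}\oplus0$ and $d_\lambda=J$.

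Let $H_B$ be the direct sum of the matrices (A.1), so that $\operatorname{Tr}H_B=2k$. Lemma A.2(b) applies with $H=H_B\oplus d^{-1}I$.

Let $N_t$ be the $2J\times2J$ sum of outer products of the block vectors selected in the first $t$ steps. Define the *waste* and the *lag* by
$$\omega_t=t-\langle H_B,N_t\rangle,\qquad g_t=\frac t{2k}-\lambda_{\min}(N_t).$$
The waste is nondecreasing. An outer selection adds $1$ to it, and the first axis vector of block $j$ adds at least $\eta_j/3$. Also $\omega_t/(2k)\le g_t\le1/2$.

Write $M=M_k$, whose block part is $N_k+I/2$. Using $(M^{-1})_{ii}\ge1/M_{ii}$, we obtain
$$\langle H,M^{-1}\rangle\ge2k+\omega_k+\sum_{i\le2J}H_{ii}\frac{(1-M_{ii})^2}{M_{ii}},$$
where each $H_{ii}=\Theta(k)$. Rounding the weights down gives a design of value $2k+O(1)$. It therefore suffices to prove that
$$\omega_k\ge ck\qquad\text{or}\qquad M_{ii}\le3/4\ \text{ for some }i\le2J,\tag{C.2}$$
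with $c>0$ independent of $k$, $d$ and $\alpha$.

**Step 2: the first trap.** Put $b=\sqrt d/\alpha$ and $w_t=t/k+\nu_t$. The matrix $M_t+\nu_tI$ has eigenvalue $w_t$ on the unused outer coordinates, of which there are at least $d(1-2/k)$. Its least eigenvalue is $z_t=w_t-g_t$. The trace normalization gives
$$z_t\le b,\qquad w_t\ge b(1-2/k),\qquad d\,(b^{-2}-w_t^{-2})\le2Jz_t^{-2}.\tag{C.3}$$

Whenever a block is selected, let $y$ denote the smaller eigenvalue of that block of $Y$. The selected score is at most $10\delta/y^2$. An unused outer vector scores $1/(w'(w'+1))$, where $w'=w_t+1/k$. Thus
$$y^2\le10\delta\,w'(w'+1).\tag{C.4}$$

Let $t_0$ be the length of the initial run of outer selections. If $t_0\ge\mu k$, then (C.2) holds. Otherwise apply (C.4) at $t=t_0$, where $y\ge w_t-t_0/(2k)\ge w_t-\mu/2$. For large $k$ this forces $w_{t_0}\le\mu$, and then $y=O(\sqrt{\mu/k})$. By (C.3),
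$$b\le2\mu,\qquad\frac{t_0}{2k}\ge b-O(\sqrt{\mu/k}).\tag{C.5}$$
It follows that $w_t=z_t+g_t\le1$ for all $t$. By (C.4), $y=O(k^{-1/2})$ at every block selection.

For $\phi(y)=y^{-2}$, condition (A.2) holds in block $j$ whenever
$$\eta_j(y+7\delta)\le\delta.\tag{C.6}$$
For small $\eta_*$, this is true at every selection from block $1$.

**Step 3: each trap activates the next.** Put $T_j=(8J)^{j-J}k$. Assume that (C.6) holds at all selections from block $j$ made at times $t\ge T_{j-1}$. Let $\xi_t$ be the first diagonal entry of block $j$ of $N_t$.

Each selection adds at most $8\delta\le J/k$ to $\xi_t$. Selections before time $T_{j-1}$ thus contribute at most $T_j/(8k)+O(1/k)$. By Lemma A.3, later oblique selections contribute $O(1/k)$. So $\xi_t>T_j/(4k)$ requires $\Omega(k)$ selections of the first axis vector. For every $t\ge T_j$, therefore,
$$\xi_t\le\frac t{4k}\qquad\text{or}\qquad\omega_t\ge t_0+c_1\eta_jk.\tag{C.7}$$
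If $j=J$, taking $t=k$ proves (C.2).

Let $j<J$ and $t\ge T_j$. The first alternative in (C.7) gives $g_t\ge T_1/(4k)$. By (C.5), the second gives $g_t\ge b-O(\sqrt{\mu/k})+c_1\eta_j/2$. Since $b\le2\mu$ and $\eta_j\ge\eta_*k^{-1/2}$, a sufficiently small $\mu$ yields $g_t\ge b+c_2\eta_j$ in both cases.

Now $1\ge w_t>g_t$, so $b^{-2}-w_t^{-2}\ge w_t-b\ge c_2\eta_j$. By (C.3), $z_t=O((\eta_jd)^{-1/2})$. The choice of exponents and $d\ge k^{2+\gamma}$ then give
$$\eta_{j+1}z_t=o(1/k).\tag{C.8}$$

Some block of $Y$ has least eigenvalue $y_0=z_t+1/(2k)$. By (2.2), one of its axis vectors scores at least $4\delta/(y_0(y_0+8\delta))$. Comparing with $10\delta/y^2$ shows that any selected block has
$$y\le2(y_0+8\delta)=2z_t+O(1/k).$$
By (C.8), for small $\eta_*$ and large $k$, condition (C.6) holds at all selections from block $j+1$ made at times $t\ge T_j$. Induction on $j$ completes the proof. ∎
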